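# A short proof of the sum rule for the generalized concave Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Wang and Wang's sum rule for the generalized concave Kurdyka–Łojasiewicz (KL) property, with the same desingularizing function. The proof applies the KL inequality to one summand, whose increment is at least the average. No derivative is inverted, so strict concavity is not needed. The same argument proves the separable sum rule. An example shows that a restriction of the neighborhood, made in the original proofs but missing from their statements, is necessary.

## 1 Introduction

We work in $\mathbb R^n$ with the Euclidean norm. Write $\mathbb B(\bar x;r)$ for an open ball, $\overline{\mathbb R}=(-\infty,\infty]$, and $[a<f<b]=\{x:a<f(x)<b\}$, with similar notation for one-sided bounds. By convention, $\operatorname{dist}(0,\varnothing)=\infty$. For $\eta\in(0,\infty]$, let $\Phi_\eta$ consist of the strictly increasing functions $\varphi:[0,\eta)\to\mathbb R_+$ with $\varphi(0)=\varphi(0^+)=0$. The symbols $\varphi'_-$ and $\partial f$ stand for the left derivative and the limiting subdifferential.

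**Definition 1.1** ([10, 11]). Let $f:\mathbb R^n\to\overline{\mathbb R}$ be proper and lower semicontinuous (lsc), let $U$ be a neighborhood of $\bar x\in\operatorname{dom}\partial f$, and let $\varphi\in\Phi_\eta$ be concave. Then $f$ has the *generalized concave KL property* at $\bar x$ with respect to $U$, $\eta$ and $\varphi$ if
$$
\varphi'_-\big(f(x)-f(\bar x)\big)\operatorname{dist}\big(0,\partial f(x)\big)\ge1\qquad\forall x\in U\cap[0<f-f(\bar x)<\eta].\tag{1}
$$
We call $\varphi$ a *desingularizing function* and say, for short, that $f$ *is KL at $\bar x$ with data* $(U,\eta,\varphi)$.

Inequalities of this type go back to Łojasiewicz [6] and Kurdyka [4], and they underlie many convergence proofs in nonconvex optimization [1, 2]. Li and Pong [5] developed their calculus for power functions $\varphi$; see Josz and Ouyang [3] for recent rules in that setting. Wang and Wang [10] treated general concave $\varphi$. Their leading result [10, Theorem 3.3] concerns a sum $\sum_{i=1}^m f_i$ whose terms have strictly concave desingularizing functions $\varphi_i$ and satisfy a regularity condition with constant $\alpha$. It gives the desingularizing function
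$$
\varphi(t)=\frac1\alpha\int_0^t\max_{1\le i\le m}(\varphi_i)'_-\Big(\frac sm\Big)\,ds.\tag{2}
$$
Their proof, like that of [5, Theorem 3.3], solves each KL inequality for the increment $f_i(x)-f_i(\bar x)$, adds the resulting bounds, and converts the sum back into a KL inequality.

The closest later result we know is due to Xu, Li and Pong [12, Proposition 2.1 and Appendix A]. For a separable sum of two functions with continuously differentiable $\varphi_1,\varphi_2$, they use the desingularizing function $2\varphi_1(t/2)+2\varphi_2(t/2)$, without strict concavity. The halving in that formula is the two-term form of the splitting used here, and we claim no priority for this elementary device. Their proposition does not cover nonseparable sums or nondifferentiable $\varphi_i$, and their function is larger than (2) with $m=2$ and $\alpha=1$.

*The aim of this note is to derive (2) directly from the fact that one of $m$ numbers with sum $t$ is at least $t/m$.* The **results** are these:

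- Theorem 3.1 proves the sum rule by one chain of inequalities, for arbitrary concave $\varphi_i$. It covers every point covered by the proof in [10]. Example 3.3 shows that the statement in [10] is false if its radius is taken literally.
- Theorem 3.4 proves the separable sum rule by the same chain. Corollary 3.5 removes all continuity assumptions from both rules, apart from the Lipschitz assumption in the first.
- Theorems 3.6 and 3.7 record brief proofs of the other two rules of [10], for minima and compositions. These follow Li and Pong and are included for completeness.

Section 2 lists the textbook facts we use, Section 3 contains the rules, and Section 4 concludes. The Appendix checks that (2) is a concave member of $\Phi_\eta$. No result of [10] is assumed.

## 2 Preliminaries and facts

For $x\in\operatorname{dom}f$, a vector $u$ is a Fréchet subgradient of $f$ at $x$ if $f(y)\ge f(x)+\langle u,y-x\rangle+o(\|y-x\|)$. The set $\partial f(x)$ consists of the limits of Fréchet subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. It is empty outside $\operatorname{dom}f$. We call $f$ *locally Lipschitz* if it is finite and Lipschitz near each point of its domain.

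**Fact 2.1** ([9, Corollary 10.9 and Theorem 9.13]). *Let $g_1,\dots,g_m$ be finite at $x$ and lsc near $x$, with all but at most one Lipschitz near $x$. Then $\partial(\sum_i g_i)(x)\subseteq\sum_i\partial g_i(x)$.*

**Fact 2.2** ([8, Theorem 24.1 and Corollary 24.2.1]). *If $\psi$ is finite and concave on an open interval, then $\psi'_-$ is finite and nonincreasing there, and $\psi(b)-\psi(a)=\int_a^b\psi'_-(s)\,ds$ for $a,b$ in that interval.*

For concave $\psi\in\Phi_\eta$, letting $a\downarrow0$ gives $\psi(t)=\int_0^t\psi'_-(s)\,ds$. Also $\psi'_-(t)\ge\frac{\psi(b)-\psi(t)}{b-t}>0$ for $0<t<b<\eta$. Hence the inequality in (1) says exactly that
$$
\varphi'_-\big(f(x)-f(\bar x)\big)\,\|u\|\ge1\qquad\forall u\in\partial f(x).
$$

The next fact is not needed for the sum rule.

**Fact 2.3** ([9, Proposition 10.5], [7, Proposition 4.9], [9, Exercise 10.7]). *Let $f_1,\dots,f_m$ and $g$ be proper and lsc. In each case below, let $x\in\operatorname{dom}f$.*

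*(i) If $f(x)=\sum_i f_i(x_i)$, where $x=(x_1,\dots,x_m)$, then $\partial f(x)=\prod_i\partial f_i(x_i)$.*

*(ii) If $f=\min_i f_i$, then each $u\in\partial f(x)$ belongs to $\partial f_i(x)$ for some $i$ with $f_i(x)=f(x)$.*

*(iii) If $f=g\circ F$, where $F$ is $C^1$ and $\nabla F(x)$ is surjective, then $\partial f(x)=\nabla F(x)^*\partial g(F(x))$.*

## 3 Calculus rules

The sum rule comes first.

**Theorem 3.1.** *Let $f_1,\dots,f_m:\mathbb R^n\to\overline{\mathbb R}$ be proper, lsc and continuous at $\bar x$, with $f_1,\dots,f_{m-1}$ locally Lipschitz. Let each $f_i$ be KL at $\bar x$ with data $(U_i,\eta_i,\varphi_i)$. Suppose that for some $\alpha>0$ and some neighborhood $U_0$ of $\bar x$,*
$$
\Big\|\sum_{i=1}^m u_i\Big\|\ge\alpha\sum_{i=1}^m\|u_i\|\qquad\text{whenever }x\in U_0\text{ and }u_i\in\partial f_i(x)\text{ for all }i.\tag{3}
$$
*Let $0<\eta\le m\min_i\eta_i$, define $\varphi$ on $[0,\eta)$ by (2), and put*
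$$
U=U_0\cap\bigcap_{i=1}^m\Big(U_i\cap[f_i-f_i(\bar x)<\eta_i]\Big).
$$
*Then $f=\sum_{i=1}^m f_i$ is KL at $\bar x$ with data $(U,\eta,\varphi)$.*

*Proof.* The function $f$ is proper and lsc, and $U$ is a neighborhood of $\bar x$ by continuity. Since $\partial f_m(\bar x)\ne\varnothing$, Fact 2.1 applied to $f_m=f-f_1-\dots-f_{m-1}$ near $\bar x$ gives $\partial f(\bar x)\ne\varnothing$. By Lemma A.1, $\varphi\in\Phi_\eta$ is concave and $\alpha\varphi'_-(t)\ge(\varphi_i)'_-(t/m)$ for every $i$ and $t\in(0,\eta)$.

Let $x\in U$ with $t=f(x)-f(\bar x)\in(0,\eta)$, and let $u\in\partial f(x)$. By Fact 2.1, $u=\sum_j u_j$ with $u_j\in\partial f_j(x)$. The increments $t_j=f_j(x)-f_j(\bar x)$ add up to $t$, so $t_i\ge t/m>0$ for some $i$. Since $x\in U$, we have $x\in U_i$, $t_i<\eta_i$ and, by (3), $\|u\|\ge\alpha\|u_i\|$. The monotonicity of $(\varphi_i)'_-$ and the KL inequality for $f_i$ now give
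$$
\varphi'_-(t)\,\|u\|\ \ge\ (\varphi_i)'_-(t/m)\,\|u_i\|\ \ge\ (\varphi_i)'_-(t_i)\,\|u_i\|\ \ge\ 1.\tag{4}
$$
This proves (1). ∎

**Remark 3.2.** (i) To recover [10, Theorem 3.3], take $U_i=\mathbb B(\bar x;\varepsilon_i)$ for $0\le i\le m$, $\varepsilon=\min_i\varepsilon_i$ and $\eta=\min_i\eta_i$. The proof in [10] assumes, as a normalization, that $f_i(x)-f_i(\bar x)<\eta$ for all $i$ at the points $x\in\mathbb B(\bar x;\varepsilon)$ under consideration. This amounts to shrinking $\varepsilon$. All such points lie in our $U$, so Theorem 3.1 gives the same conclusion with the same $\varphi$. It also drops strict concavity, permits an $m$ times larger $\eta$, and requires (3) only for subgradients taken at a common point.

(ii) The original proof shows that $\sum_i\partial f_i(x)$ is closed, selects an element of least norm, inverts every $(\varphi_i)'_-$, bounds and adds all the increments, and then undoes the inversion. None of these steps occurs above. The inversion is also delicate: at a corner of $\varphi_i$ the left derivative jumps, so the number at which its inverse is evaluated need not lie in its range. The chain (4) uses only monotonicity. It therefore applies equally to corners and to affine pieces, including KL exponent $0$.

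The normalization in Remark 3.2(i) has to be part of the statement.

**Example 3.3.** Let $q(s)=\min\{|s|,1\}$. On $\mathbb R^2$, set
$$
f_1(a,b)=q(a),\qquad f_2(a,b)=-\tfrac12q(b),\qquad\bar x=(0,0).
$$
Take $\varepsilon_0=\varepsilon_1=\varepsilon_2=3$, $\eta_1=\eta_2=1$ and $\varphi_1(t)=\varphi_2(t)=2\sqrt t$. All hypotheses of [10, Theorem 3.3] hold, but no $\varphi$ makes $f=f_1+f_2$ KL at $\bar x$ with data $(\mathbb B(\bar x;3),1,\varphi)$.

*Proof.* Both $f_i$ are Lipschitz, so $\operatorname{dom}\partial f_i=\mathbb R^2$, and both $\varphi_i$ are strictly concave. The subgradients of $f_1$ and $f_2$ lie on orthogonal axes. Thus (3) holds with $\alpha=1/\sqrt2$, even for subgradients taken at different points. On $[0<f_1<1]$ we have $\|\nabla f_1\|=1$ and $\varphi_1'(f_1)>1$, while $[0<f_2<1]$ is empty. So both KL hypotheses hold. However, $f\equiv1/2$ near $(2,2)\in\mathbb B(\bar x;3)$. Hence $\partial f(2,2)=\{0\}$, and (1) fails there. ∎

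The pair $q,-q/2$ shows in the same way that the shrinking of radii in the proof of [10, Theorem 3.8] is necessary. We make it explicit in the following form of that theorem.

**Theorem 3.4.** *For $1\le i\le m$, let $f_i:\mathbb R^{n_i}\to\overline{\mathbb R}$ be proper, lsc, continuous on $\operatorname{dom}\partial f_i$, and KL at $\bar x_i$ with data $(U_i,\eta_i,\varphi_i)$. Let $0<\eta\le m\min_i\eta_i$, define $\varphi$ by (2) with $\alpha=1$, and put*
$$
U=\prod_{i=1}^m\big\{x_i\in U_i:\ f_i(x_i)-f_i(\bar x_i)<\eta_i\ \text{ or }\ \partial f_i(x_i)=\varnothing\big\}.
$$
*Then $f(x)=\sum_i f_i(x_i)$ is KL at $\bar x=(\bar x_1,\dots,\bar x_m)$ with data $(U,\eta,\varphi)$.*

*Proof.* Continuity makes $U$ a neighborhood of $\bar x$, Fact 2.3(i) gives $\partial f(\bar x)\ne\varnothing$, and Lemma A.1 applies to $\varphi$. Let $x\in U$ with $t=f(x)-f(\bar x)\in(0,\eta)$, and let $u=(u_1,\dots,u_m)\in\partial f(x)$. Choose $i$ with $t_i=f_i(x_i)-f_i(\bar x_i)\ge t/m$. Then $u_i\in\partial f_i(x_i)$, so $t_i<\eta_i$. Since $\|u\|\ge\|u_i\|$, the chain (4) holds. ∎

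**Corollary 3.5.** *If $0<\eta<\min_i\eta_i$, then continuity at $\bar x$ in Theorem 3.1 and continuity on $\operatorname{dom}\partial f_i$ in Theorem 3.4 may be omitted, with $U$ replaced by a suitable neighborhood of $\bar x$.*

*Proof.* These assumptions served only to make $U$ a neighborhood. It therefore suffices to show that $U$ contains all $x$ near $\bar x$ with $t=f(x)-f(\bar x)\in(0,\eta)$. Choose $\delta>0$ with $\eta+(m-1)\delta\le\min_i\eta_i$. By lower semicontinuity, all increments satisfy $t_j>-\delta$ near $\bar x$. Hence, for every $i$,
$$
t_i=t-\sum_{j\ne i}t_j<\eta+(m-1)\delta\le\eta_i.\qquad∎
$$

If the $\varphi_i$ are $C^1$ on $(0,\eta_i)$, then the integrand in (2) is continuous and $\varphi$ is $C^1$ on $(0,\eta)$. So the corollary also removes the continuity assumption from [12, Proposition 2.1].

It remains to treat [10, Theorems 3.6 and 3.11]. We use the arguments of [5, Theorems 3.1 and 3.2]. In the second, a standard perturbation estimate replaces both the Lyusternik–Graves theorem used in [5] and the iterative construction in [10, Lemma 3.10].

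**Theorem 3.6.** *Let $f_1,\dots,f_m$ be proper and lsc, and let $f=\min_i f_i$ be continuous on $\operatorname{dom}\partial f$. Let $\bar x\in\operatorname{dom}\partial f$ and $I=\{i:f_i(\bar x)=f(\bar x)\}$. Suppose that $f_i$ is KL at $\bar x$ with data $(U_i,\eta_i,\varphi_i)$ for each $i\in I$. Then $f$ is KL at $\bar x$ with data $(U,\eta,\varphi)$ for some $U$, where*
$$
\eta=\min_{i\in I}\eta_i,\qquad\varphi(t)=\int_0^t\max_{i\in I}(\varphi_i)'_-(s)\,ds.
$$

*Proof.* Choose a real $c>f(\bar x)$ with $c<f_j(\bar x)$ for all $j\notin I$. Take a neighborhood $U\subseteq\bigcap_{i\in I}U_i$ of $\bar x$ such that $f_j>c$ on $U$ for $j\notin I$, and $f<c$ on $U\cap\operatorname{dom}\partial f$.

Let $x\in U$ with $t=f(x)-f(\bar x)\in(0,\eta)$, and let $u\in\partial f(x)$. Fact 2.3(ii) gives $i$ with $u\in\partial f_i(x)$ and $f_i(x)=f(x)<c$. Thus $i\in I$ and $f_i(x)-f_i(\bar x)=t$. By Lemma A.1 with $k=\alpha=1$, the function $\varphi\in\Phi_\eta$ is concave and $\varphi'_-(t)\|u\|\ge(\varphi_i)'_-(t)\|u\|\ge1$. ∎

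**Theorem 3.7.** *Let $F:\mathbb R^n\to\mathbb R^m$ be $C^1$ with $\nabla F(\bar x)$ surjective, and set $r=\min_{\|y\|=1}\|\nabla F(\bar x)^*y\|>0$. Let $g$ be proper, lsc and KL at $F(\bar x)$ with data $(V,\eta,\varphi)$. Then $f=g\circ F$ is KL at $\bar x$ with data $(U,\eta,2\varphi/r)$, where*
$$
U=\{x:F(x)\in V,\ \|\nabla F(x)-\nabla F(\bar x)\|<r/2\}.
$$

*Proof.* The set $U$ is a neighborhood of $\bar x$. For $x\in U$, the triangle inequality gives $\|\nabla F(x)^*y\|\ge\frac r2\|y\|$ for all $y$. Hence $\nabla F(x)$ is surjective and Fact 2.3(iii) applies. In particular, $\partial f(\bar x)\ne\varnothing$. If $x\in U$, $t=f(x)-f(\bar x)\in(0,\eta)$ and $u\in\partial f(x)$, then $u=\nabla F(x)^*y$ for some $y\in\partial g(F(x))$. Therefore $\frac2r\varphi'_-(t)\|u\|\ge\varphi'_-(t)\|y\|\ge1$. ∎

## 4 Conclusion

Both sum rules of [10] reduce to the chain (4), which also explains formula (2). The argument $s/m$ is the average increment, the maximum allows any summand to reach that average, and $1/\alpha$ compares its subgradient with that of the sum.

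We do not claim that (2) is optimal. The proof uses (3) only through $\|\sum_i u_i\|\ge\alpha\max_i\|u_i\|$, and one may ask for the smallest desingularizing function that the full condition guarantees.

## Appendix

### A. A supplementary lemma

The following routine verification corresponds to [10, Lemmas A.1 and A.3].

**Lemma A.1.** *Let $\varphi_i\in\Phi_{\eta_i}$ be finitely many concave functions, let $k,\alpha>0$, and let $0<\eta\le k\min_i\eta_i$. Set $h(s)=\alpha^{-1}\max_i(\varphi_i)'_-(s/k)$ on $(0,\eta)$. Then $\varphi(t)=\int_0^t h(s)\,ds$ is a concave member of $\Phi_\eta$, and $\varphi'_-\ge h$.*

*Proof.* By Fact 2.2 and the comments after it, $h$ is positive and nonincreasing. Bounding the maximum by the sum gives $0\le\varphi(t)\le\frac k\alpha\sum_i\varphi_i(t/k)$. Hence $\varphi$ is finite, strictly increasing and continuous at $0$. For $0\le a<t<b<\eta$, the monotonicity of $h$ gives
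$$
\frac{\varphi(t)-\varphi(a)}{t-a}\ge h(t)\ge\frac{\varphi(b)-\varphi(t)}{b-t}.
$$
So $\varphi$ is concave, and letting $a\uparrow t$ yields $\varphi'_-(t)\ge h(t)$. ∎
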